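# Optimal Transmission of Multi-Layer Video with Contiguous Prediction: How the Layer Order Sets the Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint selection and scheduling is studied for a stored video with temporal prediction and several spatial, quality or view layers, sent over a link of known capacity. The layers may depend on one another through any partial order. Temporal prediction is assumed to be *contiguous* (a frame and its descendants are consecutive in display order) and *aligned* (a layer has no temporal dependence that the layers below it lack). Let $\kappa$ be the largest number of layers left undetermined when only the number of decoded layers is known. An exact algorithm is given whose running time is $(D+1)^{4\kappa}$ times a fixed polynomial in the number of frames, the number of layers and the link budget, where $D$ is the prediction depth. Linearly ordered layers have $\kappa=0$, so any number of them can be optimized jointly in pseudo-polynomial time. Conversely, under the Exponential Time Hypothesis and with unbounded chains of P-frames, every individual layer order with large enough $\kappa$ forces a running-time exponent of $\Omega(\kappa)$. In that setting the optimal exponent is determined up to an absolute constant factor. For classes of layer orders closed under deleting layers, the problem is pseudo-polynomial if $\kappa$ is bounded and strongly NP-hard otherwise.

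## I. Introduction

A scalable video can be thinned in two ways when the link is too slow. The sender may omit frames, or it may omit enhancement layers of a frame [2]. Prediction couples these decisions. Showing one frame at a high layer requires that layer of all its reference frames, including those already shown at a lower layer.

Mehdian and Liang [1] solved the single-layer problem for two classes of Hierarchical Prediction Structures (HPSs). They showed that some optimal schedule is a subsequence of one universal sequence, and they found it by dynamic programming. They left the joint optimization of several spatial layers open, and suggested treating each layer separately.

Their method does not carry over, because two layers and three frames already rule out a universal sequence. A frame-by-frame dynamic program still works, but it records the progress of each layer and so is exponential in the number of layers. The question is when this cost can be avoided.

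We answer it for contiguous and aligned prediction, which covers the hierarchical dyadic, classical and zero-delay structures repeated in every layer. The answer depends on a parameter $\kappa$ of the layer order, which we call its *ambiguity*.

There are three contributions. *First*, we compute a jointly optimal schedule with
$$O\big((D+1)^{4\kappa}L^2N^3B^3\big)$$
operations. Here $N$ is the number of frames, $L$ the number of layers, $B$ the link budget, and $D\le N$ the prediction depth. For linearly ordered layers the first factor is 1. *Second*, we show that the exponent must grow linearly with $\kappa$, assuming the Exponential Time Hypothesis (ETH) and a depth that grows polynomially with $N$. This holds for each layer order of sufficiently large ambiguity, so no other feature of that order can save more than a constant factor in the exponent. *Third*, we classify all classes of layer orders that are closed under deleting layers. For example, one stream with arbitrarily many linearly ordered layers is solvable in pseudo-polynomial time, while two such streams on a shared link are strongly NP-hard.

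Section II reviews earlier work, and Section III gives the model. Section IV develops the structural properties used by the algorithm of Section V. Section VI contains the lower bounds, Section VII applies the results to common layer orders, and Section VIII concludes. Proofs are in the appendices.

## II. Related Work

### A. Classical Deterministic Scheduling

If discarded data is placed at the end of the schedule, our problem becomes that of minimizing the weighted number of tardy jobs under precedence constraints. Lawler and Moore [4] solved the case without precedence in pseudo-polynomial time. Lenstra and Rinnooy Kan [5] proved NP-hardness for unit jobs in an unbounded number of chains. Theirs is the closest precedent for the case of many unrelated layers in Theorem 3. Parameterized lower bounds are known for chains with delays [6], and for independent jobs with few distinct sizes or weights [7]. These results do not treat a prescribed layer order.

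### B. Scheduling for Layered Video Streaming

The dependency-graph model is due to Chou and Miao [8]. Röder, Cardinal and Hamzaoui [9] compute optimal policies in that framework when the graph reduces to a tree. Fu and van der Schaar [10] treat Markov channels, at a cost exponential in the number of packets on which the current packets depend. Chen *et al.* [11] schedule quality layers with hierarchical prediction, within a restricted class of policies. These works address random channels, which we do not.

For a known channel, Elgabli *et al.* [12] give an optimal layer-by-layer algorithm. Their chunks are not predicted from each other, each layer has a constant size, and lower layers have strict priority. The closest work is [1], which allows prediction and arbitrary sizes and qualities in one layer. We know of no earlier exact algorithm that allows these features and is polynomial in the number of layers.

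### C. Techniques

Our recursion splits an interval at a maximum, as in Cartesian trees [13]. Rewarding size times duration to force tight capacity resembles the hardness proof for unsplittable flow in [14]. Encoding pairs by sums is common in reductions from Clique, and the passage from ETH to Clique is the standard grouping argument [15].

The two obstructions behind Theorem 3 are large antichains and two long unrelated chains. Dujmović, Joret and Wood [16] showed that excluding both bounds the pathwidth of the incomparability graph. They are not enough for a tight exponent. Fox [17] constructed $L$-element orders in which each element is comparable with $o(L)$ others, yet two unrelated sets of equal size have only $O(L/\log L)$ elements. Lemma 5 handles such orders as well.

## III. Layered Prediction Structure and Problem Statement

### A. Layered Prediction Structure

The frames are numbered $1,\dots,N$ in display order. An HPS is a directed acyclic graph on the frames. The *reference set* $R(t)$ consists of frame $t$ and its ancestors. The *span* of frame $s$ is $\{t:s\in R(t)\}$, and the *start* of $s$ is the first frame of its span.

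**Definition 1.** An HPS is *contiguous* if every span is an interval. Its *depth* is the maximum, over $t$, of the number of distinct starts among the frames of $R(t)$.

The *IPPP structure* has $R(t)=\{1,\dots,t\}$. It is contiguous and has depth $N$. Appendix A shows that the dyadic, classical and zero-delay structures named in [1] are also contiguous. The abstract classes of [1] allow an ancestor to be displayed in the middle of a span, and we do not cover such structures.

The $L$ layers form a partially ordered set $Q$, the *layer order*, in which $x<y$ means that layer $y$ depends on layer $x$. Write
$$\downarrow x=\{y:y\le x\},\qquad \uparrow x=\{y:y\ge x\},\qquad [x,y]=\uparrow x\,\cap\downarrow y .$$
A *down-set* is a set that contains $\downarrow x$ whenever it contains $x$.

Each layer $x$ has its own HPS, with reference sets $R_x(t)$. The *unit* $(t,x)$ is the data of frame $t$ in layer $x$. It depends on the lower layers of frame $t$ and on the ancestors of $t$ in layer $x$.

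**Definition 2.** The layers are *aligned* if $R_y(t)\subseteq R_x(t)$ for all $t$ and all $x\le y$.

Alignment holds when all layers use the same HPS. It also holds when only the base layer uses temporal prediction. With aligned layers, following all dependencies shows that
$$(t,y)\text{ needs }(s,x)\iff x\le y\ \text{ and }\ s\in R_x(t). \tag{1}$$
In particular, each unit needs itself.

Throughout, the layers are aligned and their HPSs are contiguous. We write $D$ for the largest of their depths. The order $Q$ and the reference sets are given explicitly.

### B. Quality Optimization under Limited Link Capacity

Unit $(t,x)$ has a size $S(t,x)$ and a quality increment $q(t,x)$, both nonnegative integers. As in [1], all units are available at time zero, the link is reliable, and the receiver keeps what it receives.

By the display deadline $d_t$ of frame $t$, the link can deliver an integer amount $B_t$ of data, where $0\le B_1\le\dots\le B_N=B$ and $B\ge1$. A constant capacity $C$ gives $B_t=Cd_t$.

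A unit of frame $t$ is *successful* if every unit it needs arrives by $d_t$. A late unit may therefore still help later frames. The *Layered Scheduling Problem* asks for a schedule that maximizes the total quality of the successful units. The optimum is denoted by $z^*$.

The problem contains Knapsack, so we seek pseudo-polynomial algorithms. The algorithm of [1] is of this kind too: when sizes are measured in timeslots, it takes time $O(NB)$. For an instance $I$, let $\|I\|$ be the sum of $NL$, $B$, all sizes and all quality increments.

**Display Plans.** A *plan* is a sequence $J_1,\dots,J_N$ of down-sets, where $J_t$ lists the layers displayed at frame $t$. Its reward is $\sum_t\sum_{x\in J_t}q(t,x)$. Its *load* $\ell(t)$ is the total size of the units needed to display frames $1,\dots,t$, each unit counted once. The plan is *feasible* if $\ell(t)\le B_t$ for all $t$.

**Lemma 1.** The optimum $z^*$ is the largest reward of a feasible plan. A feasible plan is realized by sending, for $t=1,\dots,N$ in turn, the units needed at frame $t$ that have not yet been sent.

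*Proof:* See Appendix B.

**Absence of a Universal Sequence.** Take three IPPP frames, two layers $1<2$, and budgets $(1,1,2)$. Let units $(1,2)$ and $(2,1)$ have size 1, and let all others have size 0. If only $(1,2)$ and $(3,2)$ have positive quality, an optimal schedule sends $(1,2)$ and then $(2,1)$. If only $(2,1)$ and $(3,2)$ have positive quality, it sends the same two units in the opposite order. The transmission order therefore cannot be fixed before the selection.

**Table I. Terminology**

| Term | Meaning |
|---|---|
| $R_x(t)$ | Frame $t$ and its ancestors in layer $x$ |
| $D$ | Largest depth of the HPS of a layer |
| $B_t$ | Data deliverable by the deadline of frame $t$ |
| $J_t$ | Layers displayed at frame $t$ |
| $A_h$, $V_h$ | Layers in all, or in some, down-sets of size $h$ |
| $U_h$ | $V_h\setminus A_h$ |
| $\kappa$ | Largest size of a set $U_h$ |
| $K_x(t)$ | Members of $R_x(t)$ already needed before frame $t$ |

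## IV. Properties of a Display Plan

### A. Ambiguity of a Layer Order

For $0\le h\le L$, let
$$A_h=\{x:|\uparrow x|>L-h\},\qquad V_h=\{x:|\downarrow x|\le h\},\qquad U_h=V_h\setminus A_h .$$
The sets $A_h$ and $V_h$ are down-sets that grow with $h$. Both are empty for $h=0$, and both equal $Q$ for $h=L$.

**Definition 3.** The *ambiguity* of $Q$ is $\kappa=\kappa(Q)=\max_h|U_h|$.

**Lemma 2.**

1. The intersection of the down-sets of size $h$ is $A_h$, and their union is $V_h$.
2. If $x\le y$ both lie in $U_h$, then at least $|[x,y]|$ layers are incomparable with every member of $[x,y]$.

*Proof:* See Appendix B.

Thus, once we know that a frame displays exactly $h$ layers, only the layers of $U_h$ remain in doubt.

### B. Stock of a Layer

Given a plan, the *stock* $K_x(t)$ is the set of $s\in R_x(t)$ for which $(s,x)$ is needed by a unit displayed before frame $t$. Put $R_x(0)=R_x(N+1)=\emptyset$, and define the *charge*
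$$c_x(t,K)=\sum_{s\in R_x(t)\setminus K}S(s,x).$$
Call a set *admissible* for layer $x$ at frame $t$ if, for some $0\le\tau<t$, it consists of the members of $R_x(t)$ with start at most $\tau$. There are at most $D+1$ such sets.

**Lemma 3.** Starting from $K_x(1)=\emptyset$ and $\ell(0)=0$, every plan satisfies
$$K_x(t+1)=\begin{cases}R_x(t)\cap R_x(t+1),&x\in J_t,\\ K_x(t)\cap R_x(t+1),&x\notin J_t,\end{cases} \tag{2}$$
$$\ell(t)=\ell(t-1)+\sum_{x\in J_t}c_x(t,K_x(t)). \tag{3}$$
Rule (2) maps admissible sets to admissible sets.

*Proof:* See Appendix B.

Lemma 3 alone gives a dynamic program with up to $(D+1)^L$ stock vectors. To do better, note that displaying a layer makes its next stock independent of the past. By Lemma 2, a frame with at least $h$ layers does this for all of $A_h$. A run of frames with at most $h$ layers uses nothing outside $V_h$. So when such a run follows such a frame, only the stocks of $U_h$ have to be passed to it.

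## V. Optimal Schedule for an Arbitrary Layer Order

### A. Segments

Let $0\le a<b\le N+1$. An *$h$-segment* on $(a,b)$ consists of

- an entry load $u\in\{0,\dots,B\}$;
- admissible entry stocks $p=(p_x)_{x\in U_h}$ at frame $a+1$;
- down-sets $J_t$ with $|J_t|\le h$, for $a<t<b$.

Each layer $x\in A_h$ is given the entry stock $R_x(a)\cap R_x(a+1)$, as if it had been displayed at frame $a$. Starting from $\ell(a)=u$, rules (2) and (3) then determine the stocks of $V_h$ up to frame $b$ and the loads up to frame $b-1$.

The *exit stocks* are $p'=(K_x(b))_{x\in U_h}$, and the *exit load* is
$$v=\ell(b-1)+\sum_{x\in A_h}c_x(b,K_x(b)).$$
The exit load already pays for displaying $A_h$ at frame $b$, so the stocks of $A_h$ need not be reported.

The segment is *feasible* if $v\le B$ and $\ell(t)\le B_t$ for $a<t<b$. Let $F_h(a,b,u,p,v,p')$ be the largest reward of a feasible $h$-segment with these parameters, or $-\infty$ if there is none. Since $U_L=\emptyset$, Lemmas 1 and 3 give
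$$z^*=\max_v F_L(0,N+1,0,\emptyset,v,\emptyset). \tag{4}$$

### B. Computation of Optimal Schedule

The boundary value $F_0(a,b,u,\emptyset,v,\emptyset)$ is 0 if $v=u$ and $u\le B_t$ for all $a<t<b$. Otherwise it is $-\infty$. For $h\ge1$, the value $F_h(a,b,u,p,v,p')$ is the maximum over the following two kinds of candidates.

*1) No frame displays $h$ layers.* The data $a$ and $p$ fix an entry stock for every layer of $V_h$. Let $\hat p$ be the restriction of these stocks to $U_{h-1}$. Choose a load $\hat v$ and admissible stocks $\hat p'$ for $U_{h-1}$ at frame $b$.

For $x\in U_{h-1}$, put $K_x=\hat p'_x$. For $x\in V_h\setminus V_{h-1}$, let $K_x$ be the entry stock of $x$ intersected with $R_x(b)$. This defines $K_x$ on all of $V_h\setminus A_{h-1}$. If
$$p'=(K_x)_{x\in U_h}\qquad\text{and}\qquad v=\hat v+\sum_{x\in A_h\setminus A_{h-1}}c_x(b,K_x),$$
the candidate is
$$F_{h-1}(a,b,u,\hat p,\hat v,\hat p'). \tag{5}$$

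*2) Some frame displays $h$ layers.* Choose a frame $m$ with $a<m<b$, a down-set $J$ of size $h$, a load $w$, and admissible stocks $p^-$ for $U_h$ at frame $m$. Let $p^+$ result from $p^-$ by rule (2) with $J_m=J$, and let
$$w^+=w+\sum_{x\in J\cap U_h}c_x(m,p^-_x).$$
If $w^+\le B_m$, the candidate is
$$F_h(a,m,u,p,w,p^-)+\sum_{x\in J}q(m,x)+F_h(m,b,w^+,p^+,v,p'). \tag{6}$$

The table is filled in increasing order of $h$, and for each $h$ in increasing order of $b-a$.

**Theorem 1.** For any layer order and any contiguous, aligned prediction structures, this recursion yields an optimal schedule with $O\big((D+1)^{4\kappa}L^2N^3B^3\big)$ arithmetic operations.

*Proof:* See Appendix C.

A little extra capacity removes the dependence on $B$. The condition below holds for a constant capacity and frame rate when the initial delay is at least one frame period.

**Corollary 1.** In the setting of Theorem 1, suppose that $B_N\le NB_1$, and let $0<\varepsilon\le1$. Then $(D+1)^{4\kappa}\,\mathrm{poly}(N,L,1/\varepsilon)$ operations suffice to find a schedule that earns at least $z^*$ under the budgets $(1+\varepsilon)B_t$.

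*Proof:* See Appendix C.

## VI. Lower Bound for an Arbitrary Layer Order

The hard instances store numbers in the receiver's buffer. Each number is the amount of data fetched ahead of time in one layer. Displaying a layer forces all pending data of the lower layers to be sent, which destroys the numbers stored there. We show that, in spite of this, every layer order can store and compare $\Omega(\kappa)$ numbers.

### A. Register Programs

Reserve a minimal layer $o$ of $Q$. A *register program* is a fixed sequence of instructions on the other layers, together with an integer target $M\ge1$. At each moment some layers are *live* and hold a value. Initially none is live. A layer is *exposed* if no live layer lies strictly below it. There are three instructions.

- $\mathrm{write}(x,W)$ requires $x$ to be exposed and not live. It makes $x$ live, with a value chosen from the finite nonempty set $W$ of nonnegative integers.
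- $\mathrm{erase}(x)$ requires $x$ to be exposed and live. Afterwards $x$ is not live.
- $\mathrm{test}$ passes if the live values sum to $M$.

The program is *satisfiable* if some choice of values passes all tests. Its *length* is the number of erases and tests plus the sum of $|W|$ over all writes.

**Lemma 4.** Consider a program with $P$ instructions and length $\lambda$, whose target and possible values are at most $w^*$. Let $H$ be a contiguous HPS with $N$ frames and depth at least $\lambda$. In polynomial time one can construct an instance $I$ and an integer $Z$ such that $z^*\ge Z$ if and only if the program is satisfiable. The instance has layer order $Q$, uses $H$ in every layer, has $B_t=Ct$ for some $C$, and satisfies $\|I\|=O(NL+P^3Nw^*)$.

*Proof:* See Appendix D.

### B. Stores

To reach a stored value, the values below it must first be moved aside. The next definition provides room for them.

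**Definition 4.** A *store of size $r$* is a pair of disjoint sets $X,Y\subseteq Q\setminus\{o\}$ with $|X|=r$ such that

1. no member of $X$ lies below a member of $Y$;
2. $|Y\setminus\downarrow x|\ge|X\cap\downarrow x|-1$ for every $x\in X$.

**Lemma 5.** If $r\ge1$ and $\kappa(Q)\ge8r$, then $Q$ has a store of size $r$, which can be found in polynomial time.

*Proof:* See Appendix E.

**Lemma 6.** Let $k\ge2$, and let a store of size $k+2$ be given. For any graph $\Gamma$ with $n$ vertices and at least one edge, one can construct in polynomial time a program that is satisfiable if and only if $\Gamma$ has a clique of size $k$. It has $P=O(k^4)$, $\lambda=O(k^8n^2)$ and $w^*=O(k^5n^2)$.

*Proof:* See Appendix F.

### C. Optimality of the Exponent

ETH asserts that, for some $\delta>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{\delta\nu})$. By [3], it implies that for some $\sigma>0$, the 3-colorability of graphs with $\nu$ vertices cannot be decided in time $O(2^{\sigma\nu})$.

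**Theorem 2.** Assume ETH. There is an absolute constant $c>0$ with the following property. For each $N$, let $H_N$ be a contiguous HPS on $N$ frames, computable in time polynomial in $N$, with depth $\Omega(N^\alpha)$ for a fixed $0<\alpha\le1$. Then there is a $\kappa_0$ such that, for **every** fixed layer order $Q$ with $\kappa(Q)\ge\kappa_0$, no algorithm solves the instances with layer order $Q$ in time
$$O\big(\|I\|^{c\alpha\kappa(Q)}\big).$$
This holds even if all layers use $H_N$ and the capacity and frame rate are constant.

*Proof:* See Appendix G.

When the depth is $\Theta(N^\alpha)$, Theorem 1 gives the exponent $4\alpha\kappa+O(1)$. Under ETH and for large $\kappa$, the optimal exponent is therefore $\Theta(\alpha\kappa)$, with absolute constants. The IPPP structure has $\alpha=1$.

The next result does not use ETH.

**Theorem 3.** Let $\mathcal Q$ be a class of layer orders closed under taking induced suborders. Consider the contiguous, aligned instances whose layer order is in $\mathcal Q$. If $\kappa$ is bounded on $\mathcal Q$, they can be solved in time polynomial in $\|I\|$. Otherwise the problem is strongly NP-hard, even for the IPPP structure with constant capacity and frame rate.

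*Proof:* See Appendix G.

## VII. Application to Common Layer Orders

Table II gives the ambiguity of several layer orders. The entries are verified in Appendix A.

**Table II. Ambiguity of Common Layer Orders**

| Layer order | $\kappa$ |
|---|---|
| One chain of spatial or quality layers | $0$ |
| A chain with $j$ further layers placed anywhere | at most $2j$ |
| Groups of at most $w$ layers, each entirely below the next | at most $w$ |
| A base layer below $m\ge2$ unrelated views or tiles | $m$ |
| $j\ge2$ unrelated chains of $m$ layers each | $jm$ |
| Two resolutions by $m$ quality levels, in the product order | between $m-1$ and $2m$ |

The first row answers the question left open in [1], for contiguous and aligned prediction. Any number of successively refined spatial layers can be optimized jointly with $O(L^2N^3B^3)$ operations. The next two rows show that bounded departures from a chain keep the problem pseudo-polynomial.

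In the last three rows, $\kappa$ is proportional to $L$. Under the assumptions of Theorem 2, tracking every layer separately is then optimal up to a constant factor in the exponent. Theorem 3, applied to unions of two unrelated chains, shows that two layered streams on one link are strongly NP-hard.

The temporal structure matters as well. If the HPS is dyadic with no P-frames, then $D=O(\log N)$. Since $(\log N)^{4\kappa}=O(N)$ for each fixed $\kappa$, Theorem 1 then gives a polynomial whose degree does not depend on the layer order. Under ETH, unbounded chains of P-frames admit no such algorithm.

## VIII. Conclusion and Discussion

For contiguous and aligned prediction, we have given an exact multi-layer scheduling algorithm whose exponent is linear in the ambiguity of the layer order. Under ETH and with polynomial prediction depth, this exponent is optimal up to a constant factor for every order of large ambiguity.

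These are worst-case results. The hard instances use artificial sizes and qualities, the polynomial factor in Theorem 1 has not been optimized, and we report no experiments. The model excludes packet loss, live encoding, finite receiver buffers, and codecs that predict a lower layer from a higher layer of another frame. We do not know whether the ambiguity governs those settings too.

## Appendix A. Common Structures

*Prediction structures.* Call the I-frames and P-frames *anchors*. In the classical and dyadic structures, a P-frame depends on the previous anchor, and a B-frame descends from both surrounding anchors. The span of an anchor therefore runs from just after the previous anchor (or from frame 1) to the end of its own group of pictures (GOP).

The span of a classical B-frame is the frame itself. The span of the dyadic B-frame that bisects $(i,j)$ is $\{i+1,\dots,j-1\}$, by induction on $j-i$. Spans at one level of bisection are disjoint. With GOP size $n$ and no P-frames, it follows that $D\le\max_t|R(t)|\le\log_2n+2$.

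In the zero-delay structure, number the frames of a GOP from 0. Each key frame after the first refers to the previous one, so the span of a key frame runs to the end of the GOP. Any other frame $s$ refers to $s-2^j$, where $2^j$ is the largest power of two dividing $s$. Its span is $\{s,\dots,s+2^j-1\}$.

*Layer orders.* The rows of Table II are checked in order.

1. A chain has one down-set of each size.
2. A down-set of size $h$ contains between $h-j$ and $h$ layers of the chain. At most $j$ chain layers and $j$ others are in doubt.
3. A down-set consists of whole groups and part of one further group. Its size determines which groups these are.
4. The base layer lies in no $U_h$, and all other layers lie in $U_2$.
5. Every layer lies in $U_m$.
6. The set $U_m$ contains the top $\lfloor m/2\rfloor$ levels of the lower resolution and the bottom $\lfloor m/2\rfloor$ levels of the higher one.

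## Appendix B. Proof of Lemmas 1–3

### A. Proof of Lemma 1

In any schedule, the successful layers of frame $t$ form a down-set $J_t$, by (1). Everything needed by $J_1,\dots,J_t$ arrives by $d_t$, so this plan is feasible, and it has the reward of the schedule.

Conversely, take a feasible plan and use the stated transmission order. Everything needed at frame $t$ lies within the first $\ell(t)\le B_t$ of data sent. Every displayed unit is therefore successful. ∎

### B. Proof of Lemma 2

Let $J$ be a down-set of size $h$. If $x\in J$, then $\downarrow x\subseteq J$, so $x\in V_h$. If $x\notin J$, then $\uparrow x$ is disjoint from $J$, so $x\notin A_h$.

Conversely, if $x\in V_h$, then $\downarrow x$ extends to a down-set of size $h$. If $x\notin A_h$, then the down-set $Q\setminus\uparrow x$ has at least $h$ members, so it contains a down-set of size $h$. This proves the first part.

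For the second part, we have $|\downarrow y|\le h$ and $|\uparrow x|\le L-h$. These two sets intersect in $[x,y]$, so at least $|[x,y]|$ layers lie in neither. A layer comparable with a member of $[x,y]$ lies in one of them. ∎

### C. Proof of Lemma 3

Since the sets $J_t$ are down-sets, (1) shows that $(s,x)$ is needed at frame $t$ exactly when $x\in J_t$ and $s\in R_x(t)$. This gives (3).

Suppose that $s\in R_x(t+1)$ and that $(s,x)$ is needed at a frame $t'\le t$. The span of $s$ contains $t'$ and $t+1$, and hence $t$. So $K_x(t+1)\subseteq R_x(t)$. The members of $R_x(t)$ needed up to and including frame $t$ are all of them if $x\in J_t$, and those of $K_x(t)$ otherwise. This gives (2).

By contiguity, a member of $R_x(t+1)$ lies in $R_x(t)$ exactly when its start is at most $t$. The first case of (2) therefore gives the admissible set with $\tau=t$. The second case preserves $\tau$. ∎

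## Appendix C. Proof of Theorem 1 and Corollary 1

### A. Proof of Theorem 1

The boundary values are correct because a 0-segment displays nothing. Let $h\ge1$.

Consider an $h$-segment in which every frame has at most $h-1$ layers. It displays only layers of $V_{h-1}$. Regard the same down-sets as an $(h-1)$-segment with entry load $u$ and entry stocks $\hat p$. Since $A_{h-1}\subseteq A_h$, the two segments have the same entry stocks on $V_{h-1}$. They therefore have the same loads, the same reward, and the same stocks on $V_{h-1}$ throughout.

A layer $x\in V_h\setminus V_{h-1}$ is never displayed. By (2) and contiguity, its stock at $b$ is its entry stock intersected with $R_x(b)$. The exit data of the two segments are thus related exactly as required for (5).

As $\hat v\le v$, feasibility of the $h$-segment implies feasibility of the $(h-1)$-segment. The converse holds whenever $v\le B$. Hence the maximum of (5) is the best reward among feasible $h$-segments of this kind.

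Now consider an $h$-segment with $|J_m|=h$ for some $m$. By Lemma 2, $J_m=A_h\cup(J_m\cap U_h)$. The frames before $m$ form an $h$-segment on $(a,m)$, say with exit data $(w,p^-)$. The load $w$ includes the charge for $A_h$ at frame $m$, so $\ell(m)=w^+$.

By (2), each $x\in A_h$ has stock $R_x(m)\cap R_x(m+1)$ at frame $m+1$, and the layers of $U_h$ have stocks $p^+$. The frames after $m$ therefore form an $h$-segment on $(m,b)$ with entry data $(w^+,p^+)$ and the original exit data.

The whole segment is feasible exactly when both parts are feasible and $w^+\le B_m$. Its reward is the sum of their rewards and the reward of frame $m$. Conversely, any two segments and any $J$ satisfying the conditions of (6) join in this way. Hence the maximum of (6) is the best reward among the remaining feasible $h$-segments.

This proves the recursion. Backtracking from (4) gives an optimal plan, and Lemma 1 turns it into a schedule.

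For the running time, fix $h$. The down-sets of size $h$ are the sets $A_h\cup T$ of that size in which $T$ is a down-set of $U_h$. There are at most $2^\kappa$ of them. An evaluation of (6) is specified by one such down-set, three frames $a,m,b$, three loads $u,w,v$, and three stock vectors $p,p^-,p'$. This gives
$$O\big(2^\kappa(D+1)^{3\kappa}N^3B^3\big)$$
evaluations, and the same bound covers (5).

Represent each admissible set by its least threshold $\tau$. All charges and stock updates can then be tabulated with $O(LN^3)$ operations, after which each evaluation costs $O(L)$. Summing over $h$ and using $2\le D+1$ gives the bound. ∎

### B. Proof of Corollary 1

Let $\mu=\varepsilon B_1/(NL)$. Replace each size $S$ by $\lfloor S/\mu\rfloor$ and each budget by $\lfloor B_t/\mu\rfloor\le N^2L/\varepsilon$. Every feasible plan remains feasible. A plan that is feasible after rounding has true load at most $B_t+\mu NL\le(1+\varepsilon)B_t$ at frame $t$. Apply Theorem 1 to the rounded instance. ∎

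## Appendix D. Proof of Lemma 4

*Frames.* Since $H$ has depth at least $\lambda$, some reference set $R(t)$ contains frames $s_1,\dots,s_\lambda$ with starts $e_1<\dots<e_\lambda\le t$. The span of $s_i$ begins at $e_i$ and contains $t$. Therefore
$$s_i\in R(e_j)\iff i\le j. \tag{7}$$

We expand the program into $\lambda$ *steps*, each with a layer, a size and a quality. If step $j$ has layer $x$, its size is placed on unit $(s_j,x)$ and its quality on unit $(e_j,x)$. All other sizes and qualities are zero.

A plan *shows* step $j$ if the layer of that step belongs to $J_{e_j}$. By (1) and (7), showing a step needs the data of exactly those steps that are no later and whose layers are equal to or below its own.

*Steps.* Each instruction has exactly one *marked* step.

- The instruction $\mathrm{write}(x,\{w_1<\dots<w_f\})$ becomes $f$ steps in layer $x$, the first of them marked. With $w_0=0$, the $i$th step has size $w_i-w_{i-1}$ and *ordinary quality* $\theta(w_i-w_{i-1})$. Here $\theta$ is the number of tests executed while this write is live.
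- The instruction $\mathrm{erase}(x)$ becomes one marked step in layer $x$, with size 0 and no ordinary quality.
- A test becomes one marked step in layer $o$, with no ordinary quality. Its size, called a *filler*, is set next.

Let $\Sigma$ be the total size of the write steps. Put $C=M+\Sigma$ and $B_t=Ct$. For a test at step $j$, let $E_j$ be the total size of the steps of all writes erased before it. Choose the fillers so that those up to and including step $j$ sum to
$$Ce_j-M-E_j. \tag{8}$$
The first filler is at least $C-M-\Sigma=0$, and each later one is at least $C-\Sigma>0$.

Let $G$ be one more than the total ordinary quality, and add $G$ to the quality of every marked step. Set $Z=PG+MT$, where $T$ is the number of tests. The bound on $\|I\|$ follows from $\Sigma\le Pw^*$ and $G\le P^2w^*+1$.

*From a plan to values.* Suppose that a feasible plan earns at least $Z$. It shows every marked step, since otherwise it would earn less than $PG$. Give each write the value $w_i$, where $i$ is the last of its steps that is shown. The write then contributes at most $\theta w_i$ of ordinary quality.

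Consider a test at step $j$. The load $\ell(e_j)$ includes three disjoint amounts:

- all fillers so far, because the test is shown;
- the amount $E_j$, because the earlier erases are shown;
- the value of each live write.

By (8) and $\ell(e_j)\le Ce_j$, the live values sum to at most $M$. Consequently
$$MT\le\sum_{\text{writes}}\theta\cdot\text{value}=\sum_{\text{tests}}(\text{sum of live values})\le MT .$$
Equality must hold at every test, so the program is satisfiable.

*From values to a plan.* Suppose that some choice of values passes all tests. Select every erase and every test. For each write with value $w_i$, select its first $i$ steps. If step $j$ is selected and has layer $x$, put $J_{e_j}=\downarrow x$. Display nothing at the other frames. This plan earns exactly $Z$.

Consider a write that is live in layer $x$ at a test. No later write or erase has yet acted on a layer $y\ge x$, by the rules for these instructions. Also $o\not\ge x$, because $o$ is minimal and differs from $x$. The unselected steps of this write are therefore not yet needed, and it contributes exactly its value to the load. By (8), the load at a test step $j$ is exactly $Ce_j$.

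At any other frame $t$, the fillers needed so far belong to tests at earlier frames. By (8), they sum to at most $C(t-1)$. All other sizes sum to $\Sigma\le C$. Hence $\ell(t)\le Ct$, and the plan is feasible. ∎

## Appendix E. Proof of Lemma 5

Choose $h$ with $|U_h|\ge8r$ and a set $T\subseteq U_h\setminus\{o\}$ of size $7r$.

*Case 1): some $x\le y$ in $T$ have $|T\cap[x,y]|\ge r$.* Let $X$ consist of $r$ members of $T\cap[x,y]$. Let $Y$ consist of the layers other than $o$ that are incomparable with every member of $[x,y]$. Lemma 2 gives $|Y|\ge r-1$, so both conditions of Definition 4 hold.

*Case 2): there is no such pair.* We first find a nonempty set $T'\subseteq T$ with
$$|T'\cap\downarrow x|\le|T'|-r\qquad\text{for all }x\in T'. \tag{9}$$
If $T$ itself satisfies (9), take $T'=T$. Otherwise there is a $y\in T$ for which $E=T\cap\downarrow y$ has more than $6r$ members.

For $x\in E$, the set $E\cap\uparrow x$ lies in $T\cap[x,y]$, so it has fewer than $r$ members. Counting comparable pairs in two ways gives
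$$\sum_{x\in E}|E\cap\downarrow x|=\sum_{x\in E}|E\cap\uparrow x|<r|E| .$$
More than half of the members $x$ of $E$ therefore satisfy $|E\cap\downarrow x|\le2r$. Let $T'$ be the set of these members. Then $|T'|>3r$, and (9) follows.

By (9), $|T'|>r$. List $T'$ in a linear extension, that is, with lower layers before higher ones. Let $X$ be the last $r$ members and $Y$ the rest. The first condition of Definition 4 is immediate. For $x\in X$, inequality (9) reads
$$|X\cap\downarrow x|+|Y\cap\downarrow x|\le|Y| ,$$
which gives the second. Every step of this construction takes polynomial time. ∎

## Appendix F. Proof of Lemma 6

*Tokens.* Number the vertices of $\Gamma$ as $1,\dots,n$. Put
$$\rho=k^2n,\qquad \Lambda=2k\rho+1,\qquad M=\rho\Lambda+\rho .$$
Let $g_i=\Lambda+i$ for $0\le i\le k$, and let $g_{k+1}=1$. The program handles $k+2$ *tokens*. Token $i$ has an *index* $a_i\in\{0,\dots,\rho\}$ and is held as the value $a_ig_i$. Let $W_i=\{0,g_i,\dots,\rho g_i\}$.

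For $i\ne j$, the sum $a_ig_i+a_jg_j$ determines both indices. To see this, divide it by $\Lambda$. If $i,j\le k$, the quotient is $a_i+a_j$ and the remainder is $ia_i+ja_j$. If $j=k+1$, the quotient is $a_i$ and the remainder is $ia_i+a_j$. In both cases the two linear forms are independent.

The program begins by writing one token into each layer of $X$, in the reverse of a linear extension, using the sets $W_i$. It then executes a test. Any $a_1,\dots,a_k\in\{1,\dots,n\}$ can pass this test, by taking
$$a_0=\rho-\sum_{i=1}^k a_i,\qquad a_{k+1}=\rho-\sum_{i=1}^k ia_i .$$

The rest of the program is built from two operations. Each begins just after a test and ends with one.

*Moves.* To move token $i$ from $x$ to $y$, execute $\mathrm{erase}(x)$, $\mathrm{write}(y,W_i)$ and a test. This is allowed when no other token lies in $\downarrow x\,\cup\downarrow y$. The condition is symmetric, so every move can be undone. Given that the previous test passed, the new test passes exactly when $a_i$ is unchanged.

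*Gates.* Let tokens $i$ and $j$ occupy exposed layers $x$ and $y$, which are then incomparable. For a nonempty set $E\subseteq\{0,\dots,\rho\}^2$, a gate does the following.

1. Erase $x$ and $y$, write to $x$ from $\{ag_i+bg_j:(a,b)\in E\}$, and test.
2. Erase $x$. Write the two tokens back using $W_i$ and $W_j$, either to their former layers or exchanged, and test.

All these instructions are allowed, because no other token lies below $x$ or $y$. Suppose that the previous test passed. Since the sum determines both indices, the two new tests can be passed exactly when $(a_i,a_j)\in E$, and passing them leaves both indices unchanged. With $E=\{0,\dots,\rho\}^2$, a gate exchanges two tokens and imposes no constraint.

*Access.* We define a graph of *links* on $X$. First, link every two minimal members of $X$. When the live set is $X$, both are exposed, so a gate applies to them directly.

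Next, let $x\in X$ be non-minimal in $X$. List $X\cap\downarrow x$ in a linear extension as $x_1,\dots,x_f=x$, and link $x$ to $x_{f-1}$. By the second condition of Definition 4, there are distinct layers $y_1,\dots,y_{f-1}\in Y\setminus\downarrow x$. List them in the reverse of a linear extension. Starting from the live set $X$, move the token in $x_i$ to $y_i$ for $i=1,\dots,f-1$.

Each of these moves is allowed. The members of $X$ below $x_i$ have already been vacated, and no $y_{i'}$ lies below $x_i$, since $y_{i'}\notin\downarrow x$. No member of $X$ lies below $y_i$, by the first condition of Definition 4. No earlier $y_{i'}$ lies below $y_i$, by the order of the list.

After these moves, both $x$ and $y_{f-1}$ are exposed. We apply a gate to them and undo the moves. In this way a gate can be applied to the tokens of any two linked layers with $O(k)$ instructions, after which the live set is again $X$.

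The link graph is connected, because every non-minimal member is linked to a lower one and the minimal members are linked to each other.

*The program.* For each pair $1\le i<j\le k$, use exchanges to carry token $i$ along a shortest path of links until its layer is linked to that of token $j$. Then apply a gate in which $E$ is the set of ordered pairs of adjacent vertices of $\Gamma$.

In a run that passes all tests, the indices never change. Such a run therefore exists exactly when $a_1,\dots,a_k$ can be chosen as pairwise adjacent vertices.

There are $O(k^3)$ gates, so $P=O(k^4)$. Each write offers at most $(\rho+1)^2$ values, so $\lambda=O(k^8n^2)$. The target and all values are $O(\rho\Lambda)=O(k^5n^2)$. ∎

## Appendix G. Proof of Theorems 2 and 3

### A. Proof of Theorem 2

Let $\sigma$ be as in Section VI-C, and put $c=\sigma/128$. Fix $Q$ with $\kappa=\kappa(Q)\ge48$, and let $k=\lfloor\kappa/8\rfloor-2$, so that $k\ge\kappa/16$. By Lemma 5, $Q$ has a store of size $k+2$. Constant factors below may depend on $Q$ and on the family $(H_N)$.

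Given a graph with $\nu$ vertices, split the vertices into $k$ groups of at most $\lceil\nu/k\rceil$ each. Let $\Gamma$ have one vertex for each proper 3-coloring of each group. Join two colorings of different groups if their union is proper. Then $\Gamma$ has $n=O(2^{2\nu/k})$ vertices, and it has a clique of size $k$ exactly when the given graph is 3-colorable. If $\Gamma$ has no edge, the answer is no.

Otherwise Lemma 6 gives a program with $P=O(1)$ and $\lambda,w^*=O(n^2)$. Take the least $N$ for which $H_N$ has depth at least $\lambda$, so that $N=O(n^{2/\alpha})$. Lemma 4 gives an equivalent instance with
$$\|I\|=O(Nn^2)=O(n^{4/\alpha}).$$
An algorithm with running time $O(\|I\|^{c\alpha\kappa})$ would solve it in time
$$O(n^{4c\kappa})=O(2^{8c\kappa\nu/k})=O(2^{128c\nu})=O(2^{\sigma\nu}).$$

The construction itself takes time $O(2^{\gamma\nu/k})$, where $\gamma$ depends only on $\alpha$ and the family $(H_N)$. Let $\kappa_0=\max\{48,16\gamma/\sigma\}$. For $\kappa\ge\kappa_0$, the construction also takes time $O(2^{\sigma\nu})$. This contradicts the choice of $\sigma$. ∎

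### B. Proof of Theorem 3

If $\kappa$ is bounded, apply Theorem 1 with $D\le N$.

Suppose that $\kappa$ is unbounded. We claim that $\mathcal Q$ contains either every antichain, or the union of two unrelated chains of $m$ layers for every $m$.

If the first alternative fails, there is a $w$ such that no member of $\mathcal Q$ has an antichain of more than $w$ layers. By Dilworth's theorem [18], every subset of such an order is a union of at most $w$ chains.

Given $m$, choose $Q\in\mathcal Q$ and $h$ with $|U_h|\ge w^2m$. Then $U_h$ contains a chain of $wm$ layers. Lemma 2, applied to the ends of this chain, gives $wm$ layers incomparable with all of its members. These layers contain a chain of $m$ layers, which proves the claim.

In either alternative, for every $r$ the class contains an explicit order with $8r$ layers and ambiguity $8r$. It is the antichain in the first alternative, and two chains of $4r$ layers in the second.

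Given a graph $\Gamma$ with $n$ vertices and at least one edge, and an integer $2\le k\le n$, take this order with $r=k+2$. Apply Lemmas 5, 6 and 4, using the IPPP structure on $N=\lambda$ frames. The construction time and $\|I\|$ are polynomial in $n$, and $z^*\ge Z$ exactly when $\Gamma$ has a clique of size $k$. Since Clique is NP-hard, the problem is strongly NP-hard. ∎
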